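# Worst-Case Regret of Thompson Sampling with Implicit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the examination-click bandit of Qi et al., the probability of a click is the product of two logistic functions, one for relevance and one for an unobserved examination. Exact Thompson sampling has Bayesian regret $\tilde O(\sqrt T)$ in this model. We show that this guarantee does not extend to every fixed parameter. With three examination parameters, 27 relevance parameters and a fixed set of 31 arms, exact Thompson sampling under any nondegenerate Gaussian prior has positive probability of never playing the best arm.

We also determine the worst-case regret exponent. Let $n$ be the smaller of the two feature dimensions, and let the learner act optimistically on $\lceil t^\beta\rceil$ draws from the posterior, tempered by any constant. Assume finitely many arms, bounded features and parameters, and a prior density that has Gaussian tails and is bounded below around the parameter set. Then the regret is at most $T^{\kappa+o(1)}$, where
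$$\kappa=\min\Big\{1,\ \tfrac12+\tfrac{(n-2\beta)_+}{4}\Big\}.$$
For $\beta<n/2$ and every $\delta>0$, there are instances with regret $\Omega(T^{\kappa-\delta})$, provided the other dimension is large enough.

## 1 Introduction

Recommender systems learn from clicks, and a missing click can mean either that an item was irrelevant or that it was not seen. Qi et al. [10] brought this distinction into contextual bandits by giving relevance and examination separate logistic models. For Thompson sampling with the exact posterior, they proved the Bayesian regret bound $O(|\mathcal A|+\sqrt{d|\mathcal A|T\log T})$. Their implementation uses a variational posterior, and they left the effect of that approximation open.

However, a Bayesian bound averages over the unknown parameter, while a deployed system faces a single one. In generalized linear bandits, inflating or tempering the posterior gives a $\sqrt T$ rate for every parameter [1, 6]. It is natural to hope for the same with hidden examination, at least when the posterior is computed exactly.

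The obstacle is that a product can be factored in several ways. Take one parameter per factor and two arms with features $(1,1)$ and $(2,2)$. The parameters $(-\log3,-\log3)$ and $(0,-\log7)$ both give click rates $1/16$ and $1/100$. The map from parameters to click rates is singular at the first point and regular at the second. The parameters that fit to accuracy $t^{-1/2}$ therefore occupy volume of order $t^{-3/4}$ near the first point and $t^{-1}$ near the second. Playing these arms moves the posterior toward the first explanation, whichever one is true.

In this work, we show that this effect can stop exploration altogether, and we find its exact strength. Let $n=\min\{d_C,d_E\}$ be the smaller feature dimension. For exact Thompson sampling under the assumptions of Section 3, the worst case over finite arm sets and over the larger dimension is as follows.

| $n$ | Worst-case regret |
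|---|---|
| $0$ (constant examination) | exponent $1/2$ |
| $1$ | exponent $3/4$ |
| $2$ | exponent $1$ |
| $\ge3$ | $\Omega(T)$ on one fixed instance |

Constant tempering does not change this table. Drawing $\lceil t^\beta\rceil$ samples and acting on the most optimistic one helps only at a polynomial price. The regret can be linear when $\beta<n/2-1$, and it is always sublinear when $\beta>n/2-1$. The exponent reaches $1/2$ exactly when $\beta\ge n/2$.

## 2 Related Works

The Bayesian analysis in [10] builds on Russo and Van Roy [11]. Worst-case guarantees for randomized exploration are known for linear and generalized linear rewards [1, 2], and Jaiswal et al. [6] obtain them for tempered posteriors. Our upper bound uses the saturated-arm argument of Agrawal and Goyal [2]. Its new ingredient is a bound on the probability of optimism for a product of two links. Acting optimistically on several draws goes back at least to Agrawal and Jia [3].

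Several lower bounds for Thompson sampling are known, and the closest to ours are the following two. Liu and Li [8] obtain tight regret of order $\sqrt{T/p}$ in a special case where the true model has prior mass $p$. Zhang [14] gives a class of $N$ models with linear regret up to time $N$, and adds an optimistic term to the likelihood as a remedy. Hamidi and Bayati [5] and Zhang and Combes [13] exhibit poor behavior for a time exponential in the dimension. Phan et al. [9] obtain linear regret from inexact sampling. In our fixed instance the sampling is exact, the dimension and prior are fixed, and the failure is permanent. The probability of exploring decays because of the data that the learner itself collects.

That marginal likelihoods favor singular parameters is a central fact of Watanabe's singular learning theory [12]. We borrow this idea and prove the volume estimates we need directly. To our knowledge, no worst-case rate was previously known for posterior sampling in the examination-click model.

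## 3 Problem Setup

There is a finite arm set $\mathcal A$. Arm $a$ has features $x^a=(x^a_C,x^a_E)\in\mathbb R^{d_C}\times\mathbb R^{d_E}$ with $\|x^a\|\le2$. Write $d=d_C+d_E$ and $n=\min\{d_C,d_E\}$. With $\rho(z)=1/(1+e^{-z})$, the click probability under $\theta=(\theta_C,\theta_E)$ is
$$f_\theta(a)=\rho(x_C^a\cdot\theta_C)\,\rho(x_E^a\cdot\theta_E).$$
The true parameter satisfies $\|\theta^*\|\le1/2$, and $\mu_a=f_{\theta^*}(a)$.

In round $t$ the learner picks $a_t$ from a set $\mathcal A_t\subset\mathcal A$ fixed in advance, and observes only a Bernoulli click with mean $\mu_{a_t}$. The regret is
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\mu_a-\mu_{a_t}\Big).$$
The expectation is over the clicks and the learner's randomness, with $\theta^*$ fixed.

**Assumption 1.** For some $K$, the prior density satisfies $\pi(\theta)\le Ke^{-\|\theta\|^2/K}$ everywhere and $\pi(\theta)\ge1/K$ on the unit ball.

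This covers every nondegenerate Gaussian, and the uniform distribution on any centered ball of radius at least one.

## 4 Algorithm

Fix $\beta\ge0$ and $\eta\in(0,1]$, and let $L_t$ be the likelihood of the first $t-1$ clicks.

**Algorithm 1** (posterior sampling). In round $t=1,2,\dots$:

1. Form the distribution $\pi_t\propto\pi L_t^{\eta}$.
2. Draw $M_t=\lceil t^\beta\rceil$ independent samples $\theta_1,\dots,\theta_{M_t}$ from $\pi_t$.
3. Play an arm of $\mathcal A_t$ that maximizes the index $U_a=\max_i f_{\theta_i}(a)$, breaking ties arbitrarily.

Exact Thompson sampling is the case $\beta=0$, $\eta=1$. Throughout, $\kappa=\min\{1,\frac12+\frac14(n-2\beta)_+\}$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d,|\mathcal A|,K,\beta,\eta$. In the lower bound they may also depend on the fixed choices made in the construction and its analysis. They never depend on $t$, on $T$, or on the gap parameter $\Delta$ below.

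## 5 Regret Analysis

We first construct the hard instance and derive the lower bound, and then give the matching upper bound. The longer proofs are in the appendices.

### 5.1 A hard instance

Fix $n\ge1$ and an odd integer $m\ge3$. Set
$$d_E=n,\qquad d_C=n(m+4),\qquad \gamma=\frac n2\Big(1-\frac1m\Big).$$
The instance has $d$ *decoys*, all with the same click rate $p$, and one better *target* arm. Every arm is available in every round.

**The level curve.** For $p\in(1/4,1/2)$, let $\Lambda=\log\frac{1-p}{p}$ and define
$$\psi(z)=\operatorname{logit}\big(p(1+e^z)\big),\qquad z<\Lambda.$$
Then $\rho(u)\rho(-z)=p$ exactly when $z<\Lambda$ and $u=\psi(z)$. The function $\psi$ is strictly increasing, and $\alpha:=\psi(0)=\operatorname{logit}(2p)$ is positive and tends to $0$ as $p\downarrow1/4$.

Expanding $-\log(1-p-pe^z)$ shows that, for $k\ge1$, $\psi^{(k)}(0)$ equals $\sum_{j\ge1}j^{k-1}(\frac p{1-p})^j$ plus a term independent of $p$. Hence $\psi^{(k)}(0)$ vanishes for at most one $p$. We can therefore fix $p$ near $1/4$ and a small $b^*\in(0,\Lambda)$ such that
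$$\psi^{(m)}(0)\,\psi^{(m+1)}(0)\ne0,\qquad b^*\le\frac1{2\sqrt d},\qquad\max_{|z|\le b^*}|\psi(z)|\le\frac1{2\sqrt d}.$$

**One flat zero and one simple zero.** The $k$-th finite difference of $\psi$ factors as
$$F_k(z):=\sum_{j=0}^k(-1)^{k-j}\binom kj\psi(jz)=z^kG_k(z),$$
where $G_k$ is analytic near $0$ and $G_k(0)=\psi^{(k)}(0)$. Thus $g(z)=zG_{m+1}(z)/G_m(z)$ satisfies $g(0)=0$ and $g'(0)\neq0$. Choose $0<\sigma\le\frac1{2(m+1)}$ so small that neither $G_m$ nor $g'$ vanishes on $[-\sigma\Lambda,\sigma\Lambda]$. Define
$$H(b)=c_H\big[F_{m+1}(\sigma b)-g(\sigma b^*)F_m(\sigma b)\big]=\sum_{j=0}^{m+1}w_j\psi(j\sigma b),$$
with $c_H>0$ chosen so that $\|w\|\le1$. Since
$$H(b)=c_H(\sigma b)^mG_m(\sigma b)\big[g(\sigma b)-g(\sigma b^*)\big],$$
$H$ has exactly two zeros in $[-\Lambda,\Lambda]$: a zero of order $m$ at $0$ and a simple zero at $b^*$.

**The decoys.** Split the parameter into $n$ blocks. A block has one examination coordinate $b$ and relevance coordinates $u_j$ for $j\in\{0,\dots,m+1,+,-\}$. Put $s_j=j\sigma$ for $0\le j\le m+1$, and $s_\pm=\pm1$. Each block carries $m+5$ decoys:

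- for each $j$, a *private* arm with click probability $\rho(u_j)\rho(-s_jb)$;
- one *test* arm with $x_E=0$ and click probability $\frac12\rho\big(u_0+\sum_{j=0}^{m+1}w_ju_j\big)$.

All their feature vectors have norm at most $2$. On the curve $u_j=\psi(s_jb)$, every private arm has click rate $p$, and the test arm has click rate $\frac12\rho(\alpha+H(b))$. So every decoy of the block has click rate $p$ at the two points of this curve with $b=0$ and $b=b^*$. Call these points $P_0$ and $P_*$.

The true parameter $\theta^*$ puts every block at $P_*$. All $2^n$ parameters formed from $P_0$ and $P_*$ have norm at most $1/2$.

**The target.** Write $u_{i,j}$ for coordinate $u_j$ of block $i$. Let $\delta_0=(\psi(b^*)-\alpha)/(2n)$, and define the linear function
$$J(\theta)=\frac1n\sum_{i=1}^nu_{i,+}-\frac{\psi(b^*)-\delta_0}{\alpha}\,u_{1,0}.$$
Then $J(\theta^*)=\delta_0$, while $J\le-\delta_0$ at the other $2^n-1$ parameters.

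Let $a^\circ$ be the private arm $0$ of block $1$, so that $f_\theta(a^\circ)=\frac12\rho(u_{1,0})$. For $0<\Delta\le\Delta_0:=1/\|J\|$, the target $a^\star$ has $x_E=0$ and
$$f_\theta(a^\star)=\tfrac12\rho\big(u_{1,0}+\Delta J(\theta)\big).$$
It is the unique optimal arm, and $c\Delta\le\mu_{a^\star}-p\le C\Delta$. A sample with $J<0$ ranks it strictly below $a^\circ$.

### 5.2 Lower bound

**Proposition 1.** Let $0<\nu<\gamma-\beta$ with $\nu\ne1$. Under Assumption 1 there is $q_0>0$, independent of $\Delta$ and $T$, such that Algorithm 1 behaves as follows on the instance above.

1. If $\nu>1$, then with probability at least $q_0$ it never plays $a^\star$.
2. If $\nu<1$, put $C_\nu=(1-2^{\nu-1})^{-1}$ and suppose $C_\nu T^{1-\nu}\Delta^2\le1$. Then with probability at least $q_0$ it plays $a^\star$ at most $C_\nu T^{1-\nu}$ times in the first $T$ rounds.

**Remark 1.** The proof is in Appendix C. The idea is that, once each decoy has been played about $t$ times, the data confine $b$ to a window of width $t^{-1/2}$ near $P_*$, but only to width $t^{-1/(2m)}$ near $P_0$. The target is preferred only when all $n$ blocks are near $P_*$, which has posterior probability about $t^{-\gamma}$. The main work is to show that the algorithm keeps playing every decoy without being forced to.

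**Theorem 1.** Let $n\ge1$, $0\le\beta<n/2$ and $\delta>0$. For every sufficiently large odd $m$, the instance of Section 5.1 has the following properties, for every prior satisfying Assumption 1 and every $\eta\in(0,1]$.

1. If $\beta<n/2-1$ and $\Delta=\Delta_0$, then with positive probability Algorithm 1 never plays the optimal arm, and $\mathrm{Regret}(T)\ge cT$ for all $T$.
2. For every large $T$ there is a $\Delta$ for which $\mathrm{Regret}(T)\ge cT^{\kappa-\delta}$.

*Proof.* As $m\to\infty$, $\gamma\to n/2$. For the first claim, take $m$ with $\gamma-\beta>1$ and apply Proposition 1 with $\nu\in(1,\gamma-\beta)$.

For the second, take $m$ large and $0<\nu<\min\{1,\gamma-\beta\}$ with $(1+\nu)/2\ge\kappa-\delta$. Set $\Delta=(C_\nu T^{1-\nu})^{-1/2}$, which is at most $\Delta_0$ for large $T$. Proposition 1 gives
$$\mathrm{Regret}(T)\ge q_0\,c\Delta\,(T-C_\nu T^{1-\nu})\ge cT^{(1+\nu)/2}.\qquad\square$$

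For $n=3$ and $m=5$ we have $\gamma=6/5>1$. This is the instance with $d_C=27$ and 31 arms on which exact Thompson sampling has linear regret.

**Remark 2.** Theorem 1 is compatible with the Bayesian bound of [10], which averages over $\theta^*$. At a given horizon, however, the failure is not confined to one point. If $\|\theta-\theta^*\|\le c/\sqrt T$, the laws of the first $T$ rounds under $\theta^*$ and $\theta$ have KL divergence at most $CT\|\theta-\theta^*\|^2$. By Pinsker's inequality, for small $c$, the first claim gives regret $\Omega(T)$ at all these $\theta$ as well.

### 5.3 Upper bound

We now return to arbitrary instances. Generate the clicks in advance, so that the $j$-th play of arm $a$ reveals the $j$-th entry of an independent i.i.d. Bernoulli$(\mu_a)$ sequence. Let $\hat\mu_{a,j}$ be the mean of its first $j$ entries. With $\mathrm{kl}$ the Bernoulli relative entropy, set
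$$\Gamma_t=\sum_{a\in\mathcal A}\max_{1\le j\le t}j\,\mathrm{kl}(\hat\mu_{a,j},\mu_a).$$

**Proposition 2.** Under Assumption 1, for $T\ge3$, every $t\le T$, every history and every arm $a$,
$$\pi_t\big(f_\theta(a)\ge\mu_a\big)\ge e^{-\Gamma_T}(1+\Gamma_T)^{-d/2}\,e^{-C\sqrt{\log T}}\;t^{-n/2}.$$

**Remark 3.** Once $\theta_E$ is fixed, the model is monotone and generalized linear in $\theta_C$. A false explanation can therefore gain polynomial volume only through the $d_E$ examination coordinates. The same holds with the two factors exchanged, which is why only $n$ appears in the exponent.

**Theorem 2.** Under Assumption 1, Algorithm 1 satisfies, for all $T\ge3$,
$$\mathrm{Regret}(T)\le e^{C\sqrt{\log T}}\,T^{\kappa}.$$
The constant $C$ depends only on $d,|\mathcal A|,K,\beta,\eta$. The bound is uniform over the features, the sets $\mathcal A_t$ and $\theta^*$.

Both results are proved in Appendix D. When $\beta\ge n/2$, Theorem 2 matches the classical $\Omega(\sqrt T)$ bound for two arms [7]. Together with Theorem 1, this shows that $\kappa$ is the supremum of the worst-case regret exponents over all finite arm sets and all dimensions with $\min\{d_C,d_E\}=n$.

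## 6 Conclusion

With hidden examination, an exact posterior is not enough for Thompson sampling to learn on every instance. The worst-case exponent is governed by the smaller feature dimension, and restoring the exponent $1/2$ by repeated sampling takes about $t^{n/2}$ draws per round.

Our results concern the exact and tempered posteriors, and we do not analyze the variational updates of [10]. Two further questions remain. The lower bound approaches $\kappa$ by letting $d_C$ grow, so the exponent for a given pair $(d_C,d_E)$ is not determined in general. At the boundary $\beta=n/2-1$ the worst-case exponent is $1$, but we do not know whether a single fixed instance can have linear regret.

## References

[1] M. Abeille and A. Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.

[2] S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.

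[3] S. Agrawal and R. Jia. Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. NeurIPS, 2017.

[4] A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. COLT, 2011.

[5] N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

[6] P. Jaiswal, D. Pati, A. Bhattacharya and B. K. Mallick. Posterior tempering explains variance inflation in linear and generalized linear Thompson sampling. arXiv:2609.01999.

[7] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[8] C.-Y. Liu and L. Li. On the prior sensitivity of Thompson sampling. ALT, 2016.

[9] M. Phan, Y. Abbasi-Yadkori and J. Domke. Thompson sampling and approximate inference. NeurIPS, 2019.

[10] Y. Qi, Q. Wu, H. Wang, J. Tang and M. Sun. Bandit learning with implicit feedback. NeurIPS, 2018.

[11] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.

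[12] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[13] R. Zhang and R. Combes. On the suboptimality of Thompson sampling in high dimensions. arXiv:2102.05502.

[14] T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. arXiv:2110.00871.

## Appendix A Preliminaries

The first lemma controls the noise by a standard peeling argument, as in [4].

**Lemma 1.** We have $\mathbb E\,e^{3\Gamma_t/5}\le(C\log2t)^{|\mathcal A|}$ with $C$ absolute. Consequently, for each $\zeta'>0$, the probability that $\Gamma_t\le\zeta'\log t$ for all $t\ge t_0$ tends to $1$ as $t_0\to\infty$, uniformly in the means.

*Proof.* Fix an arm. Apply Ville's inequality to the likelihood ratio of Bernoulli$(\mu')$ against Bernoulli$(\mu_a)$, for the at most two values $\mu'$ with $\mathrm{kl}(\mu',\mu_a)=y$. This gives
$$\mathbb P\big(\exists j\ge j_0:\ \mathrm{kl}(\hat\mu_{a,j},\mu_a)\ge y\big)\le2e^{-j_0y}.$$
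Cover $[1,t]$ by $C\log2t$ intervals of the form $[j_0,3j_0/2]$. The arm's term in $\Gamma_t$ then exceeds $z$ with probability at most $C\log(2t)e^{-2z/3}$. Integrating and using independence across arms proves the moment bound.

Markov's inequality bounds $\mathbb P(\Gamma_{2^{j+1}}>\zeta'\log2^j)$ by a summable sequence in $j$. The second claim follows because $\Gamma_t$ is nondecreasing. $\square$

In round $t$, let $N_a$ be the number of earlier plays of $a$, and let $\hat\mu_a$ be their mean. Define
$$\ell=\log\frac{L_t(\theta)}{L_t(\theta^*)},\qquad D=\sum_aN_a\big(f_\theta(a)-\hat\mu_a\big)^2,\qquad Q=\sum_aN_a\big(f_\theta(a)-\mu_a\big)^2.$$
Then $\pi_t=\pi e^{\eta\ell}/Z_t$, where $Z_t=\int\pi e^{\eta\ell}$.

**Lemma 2.** For every $\theta$,
$$\ell\le\Gamma_t-2D\le2\Gamma_t-Q.$$
On the unit ball, $\ell\ge-C(Q+\sqrt{Q\Gamma_t})$.

*Proof.* We have $\ell=\sum_aN_a[\mathrm{kl}(\hat\mu_a,\mu_a)-\mathrm{kl}(\hat\mu_a,f_\theta(a))]$. Pinsker's inequality gives the first bound. It also gives $2\sum_aN_a(\hat\mu_a-\mu_a)^2\le\Gamma_t$, and hence $Q\le2D+\Gamma_t$.

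For the lower bound, write
$$\ell=\sum_aN_a\Big[(\hat\mu_a-\mu_a)\big(\operatorname{logit}f_\theta(a)-\operatorname{logit}\mu_a\big)-\mathrm{kl}(\mu_a,f_\theta(a))\Big].$$
On the unit ball all means lie in $[\rho(-2)^2,\rho(2)^2]$. There the logit is Lipschitz and $\mathrm{kl}$ is at most a constant times the squared difference. Cauchy–Schwarz finishes the proof. $\square$

## Appendix B Volumes in the hard instance

For a decoy $k$, let $y_k(\theta)=f_\theta(k)-p$. The *core* of a block consists of its test arm and those private arms whose coordinate has a nonzero coefficient in the test arm's logit.

For positive radii $r=(r_k)$, let $\bar r_i$ be the largest core radius in block $i$, and define
$$\mathrm{Box}(r)=\{\theta:|y_k(\theta)|\le r_k\ \text{for all }k\},\qquad v(r)=\prod_kr_k\prod_{i=1}^n\bar r_i^{-(1-1/m)}.$$

**Lemma 3.** There are $r_0,c_0\in(0,1)$ such that the following hold whenever all $r_k\le r_0$.

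1. $\mathrm{Box}(r)$ lies in the unit ball and has volume at most $Cv(r)$.
2. $\mathrm{Box}(r)\cap\{J\ge0\}$ has volume at most $C\prod_kr_k$.
3. The set $S(r)=\mathrm{Box}(r)\cap\{J<0\}\cap\{y_k\ge c_0r_k\text{ for all }k\}$ has volume at least $cv(r)$.

*Proof.* The box is a product over blocks, so consider one block.

*Localization.* Take a sequence of block parameters along which all the block's $y_k$ tend to zero. The private arms $\pm$ force $\rho(\mp b)\ge p-o(1)$, so $|b|\le\Lambda+o(1)$. Pass to a subsequence with $b\to b_\infty\in[-\Lambda,\Lambda]$.

For $0\le j\le m+1$ we have $|s_jb_\infty|\le\Lambda/2$, so $u_j\to\psi(s_jb_\infty)$. The test arm now forces $H(b_\infty)=0$. Hence $b_\infty\in\{0,b^*\}$, and $u_\pm\to\psi(\pm b_\infty)$.

For small $r_0$, the block's box therefore lies in prescribed neighborhoods of $P_0$ and $P_*$. Choose these so small that $\mathrm{Box}(r)$ lies in the unit ball, and so that $J<0$ whenever at least one block is near $P_0$.

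*Near $P_*$.* The variable $b$ and the private $y_k$ form local coordinates, because each private $y_k$ has positive derivative in its own coordinate $u_j$. When the private $y_k$ vanish, the test arm has $y=\frac12\rho(\alpha+H(b))-p$, whose derivative at $b^*$ is nonzero. Thus the block's $y_k$ together form local coordinates, and this part of the box has volume at most $C\prod_kr_k$.

*Near $P_0$.* Let $k^*$ be a core arm with the largest core radius $\bar r$. Then $(b,(y_k)_{k\ne k^*})$ are local coordinates. This is clear if $k^*$ is the test arm. If $k^*$ is a private arm $j$, its coordinate $u_j$ is recovered from the test arm's logit, in which it has a coefficient $\tilde w_j\neq0$.

In these coordinates, $y_{k^*}$ is a smooth function of $b$ and the other core $y_k$ alone. When those $y_k$ vanish, $y_{k^*}$ equals, in the two respective cases,
$$\tfrac12\rho(\alpha+H(b))-p\qquad\text{or}\qquad\rho\big(\psi(s_jb)-H(b)/\tilde w_j\big)\rho(-s_jb)-p.$$
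Either expression has the form $b^m\chi(b)$, with $\chi$ smooth and $\chi(0)\ne0$. Therefore
$$y_{k^*}=b^m\chi(b)+O\Big(\max_{k\ne k^*,\ k\text{ core}}|y_k|\Big).\tag{1}$$
On the box, (1) gives $|b|\le C\bar r^{1/m}$. This part of the box thus has volume at most
$$C\bar r^{1/m}\prod_{k\ne k^*}r_k=C\bar r^{-(1-1/m)}\prod_kr_k.$$

Conversely, fix a small constant $\epsilon>0$ and impose
$$\bar r/3\le b^m\chi(b)\le2\bar r/3,\qquad\epsilon r_k/2\le y_k\le\epsilon r_k\quad(k\ne k^*).$$
By (1), these conditions imply $\bar r/4\le y_{k^*}\le\bar r$. Since $m$ is odd, the first condition holds on an interval of $b$ of length at least $c\bar r^{1/m}$. The resulting set has volume at least $c\bar r^{-(1-1/m)}\prod_kr_k$.

There are finitely many choices of $k^*$, so all constants are uniform. Multiplying over blocks proves claims 1 and 3. Claim 2 follows because, within the box, $J\ge0$ requires every block to be near $P_*$. $\square$

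## Appendix C Proof of Proposition 1

Write $N_{\min}$ for the smallest decoy count and $N_\star$ for the target's count. Choose $\zeta\in(0,1/4)$ so small that
$$2\zeta<\nu,\qquad\beta+\zeta-\gamma(1-2\zeta)\le-\nu-\zeta.\tag{2}$$
This is possible because $\nu<\gamma-\beta$.

### C.1 One round

**Lemma 4.** There are constants $\zeta'\in(0,1)$ and $C_1$ such that the following holds for all large $t$. Suppose that
$$\Gamma_t\le\zeta'\log t,\qquad N_{\min}\ge\tfrac12t^{1-2\zeta},\qquad N_\star\le\min\{N_{\min},\Delta^{-2}\}.\tag{3}$$
Then, over the draws of round $t$:

1. the target is played with probability at most $Ct^{-\nu-\zeta}$;
2. with probability at least $t^{-\zeta}/2$, the round is *balancing*, meaning that it plays a decoy $k$ with $N_k\le C_1N_{\min}\log t$.

*Proof.* Put $r_k=N_k^{-1/2}$, $W=C_2\log t$ and $\mathcal B=\mathrm{Box}(\sqrt W\,r)$, with $C_2$ chosen below. Since $N_{\min}\ge\sqrt t/2$, Lemma 3 applies to both $r$ and $\sqrt W\,r$ for large $t$.

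On the unit ball, $|f_\theta(a^\star)-\mu_{a^\star}|\le|y_{a^\circ}|+C\Delta$. On $S(r)$, condition (3) therefore gives
$$Q\le d+2N_\star/N_{a^\circ}+CN_\star\Delta^2\le C.$$
By Lemmas 2 and 3,
$$Z_t\ge\int_{S(r)}\pi e^{\eta\ell}\ge c\,e^{-C\Gamma_t}v(r).\tag{4}$$

Outside $\mathcal B$ we have $Q>W$, so that region contributes at most $e^{2\Gamma_t}t^{-\eta C_2}$ to $Z_t$. Also $v(r)\ge t^{-d/2}$ and $\Gamma_t\le\log t$. We can thus fix $C_2$ so that $\pi_t(\mathcal B^c)\le t^{-\gamma}\le1/2$ for large $t$. It follows that
$$Z_t\le2\int_{\mathcal B}\pi e^{\eta\ell}\le Ce^{\Gamma_t}W^{d/2}v(r).$$
Combining this with (4) and claim 2 of Lemma 3 gives, for small $\zeta'$ and large $t$,
$$\pi_t(S(r))\ge c\,e^{-C\Gamma_t}W^{-d/2}\ge t^{-\zeta},$$
$$\pi_t(\mathcal B\cap\{J\ge0\})\le Ce^{C\Gamma_t}W^{d/2}\prod_i\bar r_i^{\,1-1/m}\le t^{\zeta}N_{\min}^{-\gamma}.$$

Call a draw *stray* if it lies outside $\mathcal B$ or has $J\ge0$. By (2) and $M_t\le2t^\beta$, some draw is stray with probability at most $Ct^{-\nu-\zeta}$. If none is stray, then $U_{a^\star}<U_{a^\circ}$ and the target is not played. This proves claim 1.

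With probability at least $t^{-\zeta}-Ct^{-\nu-\zeta}\ge t^{-\zeta}/2$, no draw is stray and the first draw lies in $S(r)$. The least-played decoy then has index at least $p+c_0N_{\min}^{-1/2}$. The played decoy $k$ has index at most $p+\sqrt{W/N_k}$. Hence $N_k\le WN_{\min}/c_0^2$, which proves claim 2. $\square$

### C.2 All rounds

Let $t_0$ be a large constant, independent of $\Delta$ and $T$. By Lemma 1, with probability at least $1/2$ the click sequences satisfy $\Gamma_t\le\zeta'\log t$ for all $t\ge t_0$. Condition on any such sequences. Only the posterior draws remain random.

*Initial rounds.* For a decoy $k$, apply claim 3 of Lemma 3 with $r_k=r_0$ and all other radii equal to $c_0r_0/2$. This gives a subset of the unit ball, of positive volume, on which $k$ is the strictly best arm for every $\Delta$.

Before round $t_0$, the posterior density on the unit ball is bounded below by a positive constant depending on $t_0$, and the number of draws is bounded. So with probability at least some $q_1>0$, independent of $\Delta$ and of the click sequences, the first $t_0-1$ rounds cycle through the decoys. On this event, $N_\star=0$ and $N_{\min}\ge t_0^{1-2\zeta}$ at the start of round $t_0$.

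*Epochs.* Let $t_j=2^jt_0$, and let epoch $j$ consist of rounds $t_j,\dots,t_{j+1}-1$. When $\nu<1$, consider only epochs with $t_j\le T$. We say that epoch $j$

- *overflows* if it plays the target more than $t_j^{1-\nu}$ times;
- *starves* if it does not overflow, but ends with $N_{\min}<t_{j+1}^{1-2\zeta}$.

Suppose that no earlier epoch overflowed or starved. Then $N_{\min}\ge t_j^{1-2\zeta}$ throughout epoch $j$. Until an overflow occurs, $N_\star=0$ if $\nu>1$, and $N_\star\le C_\nu t_j^{1-\nu}$ if $\nu<1$. Since $2\zeta<\nu$ and $t_0$ is large, and since $C_\nu T^{1-\nu}\Delta^2\le1$ when $\nu<1$, condition (3) holds at the start of every round up to and including the round of an overflow.

By Lemma 4, the expected number of target plays in these rounds is at most $Ct_j^{1-\nu-\zeta}$. By Markov's inequality, the epoch overflows with probability at most $Ct_j^{-\zeta}$.

If the epoch starves, each of its balancing rounds plays a decoy whose count is at most $Ct_j^{1-2\zeta}\log t_j$. The number of balancing rounds is then at most
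$$d\big(1+Ct_j^{1-2\zeta}\log t_j\big)\le t_j^{1-\zeta}/8.$$
But until an overflow, each of the $t_j$ rounds is balancing with conditional probability at least $t_j^{-\zeta}/4$. Comparison with a binomial variable and the Chernoff bound show that the epoch starves with probability at most $\exp(-t_j^{1-\zeta}/32)$.

For large $t_0$, these failure probabilities sum over $j$ to at most $1/2$. So with overall probability at least $q_0=q_1/4$, no epoch overflows or starves. On this event the target is never played if $\nu>1$. If $\nu<1$, it is played at most $\sum_{t_j\le T}t_j^{1-\nu}\le C_\nu T^{1-\nu}$ times by round $T$. $\square$

## Appendix D Proof of the upper bound

By symmetry, assume $d_E=n$. Write $\Gamma=\Gamma_T$. In round $t\le T$, define
$$V_C=I+\sum_aN_ax_C^a(x_C^a)^{\mathsf T},\qquad V_E=I+\sum_aN_ax_E^a(x_E^a)^{\mathsf T}.$$
All their eigenvalues lie in $[1,4t]$. We write $\|h\|_V^2=h^{\mathsf T}Vh$.

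### D.1 Proof of Proposition 2

*The normalizing constant.* Choose $R=C\sqrt{\log T}$ so that the prior mass outside the ball of radius $R$ is at most $(4T)^{-d/2}\le\det(V_C)^{-1/2}$. By Lemma 2, that region contributes at most $e^\Gamma\det(V_C)^{-1/2}$ to $Z_t$.

Fix $\theta_E$ with $\|\theta_E\|\le R$. Let $\theta_C'$ minimize $D(\cdot,\theta_E)$ on the ball of radius $R$. For any $\theta_C$ in this ball, put $h=\theta_C-\theta_C'$. All logits have absolute value at most $2R$, so
$$|f_{(\theta_C,\theta_E)}(a)-f_{(\theta'_C,\theta_E)}(a)|\ge\omega\,|x_C^a\cdot h|,\qquad\omega=e^{-4R}/8.$$
Square this inequality and sum with weights $N_a$. By the choice of $\theta'_C$,
$$4D(\theta_C,\theta_E)\ge2D(\theta_C,\theta_E)+2D(\theta_C',\theta_E)\ge\omega^2\big(\|h\|_{V_C}^2-\|h\|^2\big)\ge\omega^2\|h\|_{V_C}^2-4.$$
A Gaussian integral now bounds the integral of $e^{-2\eta D}$ over $\|\theta_C\|\le R$ by $C\omega^{-d_C}\det(V_C)^{-1/2}$. Integrating over $\theta_E$ and using Lemma 2 gives
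$$Z_t\le e^{\Gamma}e^{C\sqrt{\log T}}\det(V_C)^{-1/2}.\tag{5}$$

*Optimistic parameters.* Consider $\theta^*+(h_C,h_E)$, where $\|h_C\|_{V_C}^2$ and $\|h_E\|_{V_E}^2$ are both at most $1/(8(1+\Gamma))$. These points lie in the unit ball and satisfy $Q\le1/(1+\Gamma)$. By Lemma 2, $\ell\ge-C$ at all of them.

At least a quarter of this product of ellipsoids has $x_C^a\cdot h_C\ge0$ and $x_E^a\cdot h_E\ge0$, and hence $f_\theta(a)\ge\mu_a$. Therefore
$$\int_{\{f_\theta(a)\ge\mu_a\}}\pi e^{\eta\ell}\ge c(1+\Gamma)^{-d/2}\det(V_C)^{-1/2}\det(V_E)^{-1/2}.\tag{6}$$
Dividing (6) by (5) and using $\det V_E\le(4t)^n$ proves the proposition. $\square$

### D.2 Proof of Theorem 2

Condition on the click sequences. Let $a^*$ be an optimal arm in $\mathcal A_t$, and let $\mathbb E_t$ denote expectation over the draws of round $t$.

We have $1-(1-z)^M\ge\frac12\min\{1,Mz\}$ for $z\in[0,1]$. By Proposition 2, $U_{a^*}\ge\mu_{a^*}$ with probability at least
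$$q=\tfrac12e^{-\Gamma}(1+\Gamma)^{-d/2}e^{-C\sqrt{\log T}}\,T^{-(n/2-\beta)_+}.$$

Inequality (6) also gives $Z_t\ge c(1+\Gamma)^{-d/2}T^{-d/2}$, and Lemma 2 gives $\pi_t(Q>W)\le e^{2\Gamma-\eta W}/Z_t$. Take $W=C_3(\Gamma+\log T)$ with $C_3$ large. Then, except with probability $q/(2T)$, every draw has $Q\le W$. On this *good* event,
$$|U_a-\mu_a|\le\epsilon_a:=\sqrt{2W/(1+N_a)}\qquad\text{for every }a.$$

Following [2], call $a\in\mathcal A_t$ *unsaturated* if $\mu_{a^*}-\mu_a\le\epsilon_a$. The arm $a^*$ is unsaturated. Let $\bar a$ be an unsaturated arm with the smallest $\epsilon_a$, which is determined before the draws. On the good event, $U_{a_t}\ge U_{\bar a}$ implies
$$\mu_{a^*}-\mu_{a_t}\le2\epsilon_{\bar a}+\epsilon_{a_t}.$$

With probability at least $q/2$, the good event holds and $U_{a^*}\ge\mu_{a^*}$. In that case $\mu_{a_t}+\epsilon_{a_t}\ge U_{a_t}\ge\mu_{a^*}$, so $a_t$ is unsaturated. Thus $\mathbb E_t\epsilon_{a_t}^2\ge q\epsilon_{\bar a}^2/2$, and
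$$\mathbb E_t[\mu_{a^*}-\mu_{a_t}]\le\frac1T+4\sqrt{\mathbb E_t\epsilon_{a_t}^2/q}.$$

On every trajectory, $\sum_{t\le T}\epsilon_{a_t}^2\le2W|\mathcal A|(1+\log T)$. By Cauchy–Schwarz, the regret conditional on the click sequences is at most
$$1+4\sqrt{2TW|\mathcal A|(1+\log T)/q}\ \le\ e^{3\Gamma/5}\,e^{C\sqrt{\log T}}\,T^{\frac12+\frac12(n/2-\beta)_+}.$$
Taking expectations with Lemma 1 costs a factor $(C\log2T)^{|\mathcal A|}\le e^{C\sqrt{\log T}}$. Combining the result with the trivial bound $\mathrm{Regret}(T)\le T$ proves the theorem. $\square$
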